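# Optimal Time for Smooth Strongly Convex Distributed Optimization in Arbitrary Norms over Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the minimization of a sum of local costs on a connected undirected graph of diameter $D$. The costs are smooth and strongly convex in an arbitrary norm, with condition number $\kappa$. A gradient evaluation takes one unit of time, a message takes time $\tau$ per edge, and other computation is free. With $K=1+\tau D$, the optimal time to reach accuracy $\varepsilon$ in the Euclidean norm is of order $K\sqrt\kappa\log(1/\varepsilon)$. It is proved that, in the worst case over norms, dimensions and costs, the optimal time on every graph is
$$\Theta\big((K\sqrt\kappa+\kappa\sqrt K)\log(1/\varepsilon)\big)$$
for $\kappa\ge3000$ and small $\varepsilon$. The lower bound covers randomized algorithms that know the norm. Thus communication can be accelerated in every norm, gradient evaluations in general cannot, and the two resources obey a sharp trade-off. The optimal time of deterministic algorithms is also found, up to constants, when the norm is hidden and a Euclidean condition number is given.

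**Keywords:** acceleration, convex, distributed optimization, lower bound, non-Euclidean norm

## 1. INTRODUCTION

Distributed gradient methods are slow when the costs are badly curved in the given coordinates. Newton-type methods such as Varagnolo et al. (2016) avoid this difficulty but require Hessians. Fitri and Kim (2020) propose momentum as a cheaper remedy, starting from the accelerated flows of Wibisono et al. (2016) and Wilson et al. (2016). Those flows allow non-Euclidean geometry, which suggests measuring curvature in whichever norm suits the costs. The gain $\eta$ that speeds up the algorithm of Fitri and Kim is a change of time scale, so gradients and messages must be charged for. The question is then how fast a network can solve the problem when their assumption holds in an arbitrary norm.

The Euclidean case is well understood. Following Arjevani and Shamir (2015), Scaman et al. (2017) obtain the optimal time $K\sqrt\kappa\log(1/\varepsilon)$. Kovalev et al. (2020) show that gradient evaluations and gossip rounds can be optimal simultaneously. In a general norm, steepest descent takes $O(\kappa\log(1/\varepsilon))$ steps. Cohen et al. (2021) and Diakonikolas and Guzmán (2024) reduce $\kappa$ to $\sqrt\kappa$ when the strongly convex part of the objective is given explicitly and its subproblems are free to solve. Obstructions to acceleration are known without strong convexity, Guzmán and Nemirovski (2015), and under relative smoothness, Dragomir et al. (2022). These results do not determine the time for costs that are both smooth and strongly convex in one norm and are accessed through gradients.

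This paper determines that time up to absolute constants, for $\kappa\ge3000$ and small $\varepsilon$. In the worst case over known norms and dimensions, it is $(K\sqrt\kappa+\kappa\sqrt K)\log(1/\varepsilon)$ on every graph (Theorem 7). For $\tau=0$, no first-order method improves on steepest descent by more than a constant factor in this worst case. For $K\ge\kappa$, the Euclidean time is attained in every norm. If the norm is hidden and the Euclidean condition number is $\kappa_2\ge\kappa$, the optimal deterministic time is $\min\{K\sqrt{\kappa_2},\sqrt\kappa(K+\sqrt{\kappa_2})\}\log(1/\varepsilon)$ (Theorem 8).

The algorithm uses local costs as mirror maps, an idea of Shamir et al. (2014), see also Hendrikx et al. (2020). It couples descent and mirror steps as in Allen-Zhu and Orecchia (2017), but takes the mirror steps only occasionally. The lower bounds use the resisting oracle of Nemirovski and Yudin (1983), the alternating chain of Arjevani and Shamir (2015), and dead zones as in Woodworth and Srebro (2016). The main new ingredients are a chain with private shortcuts and a single norm that conditions all possible continuations of this chain. The norm is a maximum over the branches of a tree, in the spirit of James (1974).

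## 2. NOTATION AND PRELIMINARIES

The symbol $\|\cdot\|$ denotes an arbitrary norm on $\mathbb R^d$, and $|\cdot|$ denotes a Euclidean norm. Write $t_+=\max\{t,0\}$. For a differentiable function $f$, let
$$B_f(u,y)=f(u)-f(y)-\langle\nabla f(y),u-y\rangle .$$
The graph $\mathcal G$ has $N\ge2$ agents, hop distance $\operatorname{dist}$, and diameter $D$.

The following result of Nesterov (1983) is used, in the form of Beck and Teboulle (2009, Theorem 4.4). Suppose that $0\le B_\varphi(u,y)\le\frac L2|u-y|^2$ and that $\hat z$ minimizes $\varphi$. From any $z$, Nesterov's method uses $J$ gradient evaluations to return $z^+$ with
$$\varphi(z^+)-\varphi(\hat z)\le 2L|z-\hat z|^2/J^2. \tag{1}$$

## 3. PROBLEM STATEMENT AND PROPOSED ALGORITHM

### 3.1 Problem Formulation

The agents minimize $F=\sum_{i=1}^Nf_i$ over $\mathbb R^d$. The minimizer is $x^*$ and the minimum is $F^*$.

**Assumption 1.** The graph is connected and undirected. Each $f_i$ is continuously differentiable, and
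$$\tfrac{\mu_i}2\|u-y\|^2\le B_{f_i}(u,y)\le\tfrac{M_i}2\|u-y\|^2\quad\text{for all }u,y,$$
where $0<\mu_i\le M_i$. The sums $\mu=\sum_i\mu_i$ and $M=\sum_iM_i$ satisfy $M/\mu\le\kappa$.

A *query* of agent $i$ returns the value and gradient of $f_i$ at a chosen point and takes one unit of time. An agent makes one query at a time. A message of any size crosses an edge in time $\tau\ge0$. Queries and messages may overlap, and all other computation is free. Put $K=1+\tau D$.

An algorithm has *accuracy $\varepsilon$ at time $t$* if, for all admissible costs, a designated agent then holds a point $\hat x$ with
$$F(\hat x)-F^*\le\varepsilon\,(F(0)-F^*).$$
A randomized algorithm must achieve this with probability at least $1/2$. The graph, the dimension and the constants in the assumptions are always known.

**Assumption 2.** For a known Euclidean norm, and with $L=\sum_iL_i$,
$$B_{f_i}(u,y)\le\tfrac{L_i}2|u-y|^2,\qquad B_F(u,y)\ge\tfrac{L}{2\kappa_2}|u-y|^2 .$$

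Two quantities are studied.

- $T_{\rm known}(\varepsilon)$ is the best time of a randomized algorithm that knows $\|\cdot\|$, in the worst case over $d$, the norm, and the constants allowed by Assumption 1.
- $T_{\rm hidden}(\varepsilon)$ is the best time of a deterministic algorithm that does not know $\|\cdot\|$, in the worst case over $d$ and the constants allowed by Assumptions 1 and 2.

If the norm is known, Assumption 2 holds automatically with $L_i=M_i$ and $\kappa_2=\kappa^2$. Indeed, any Hessian of a mollification of $F/\mu$ defines a Euclidean norm with $\|x\|\le|x|\le\sqrt\kappa\|x\|$. Such a norm therefore exists, and the agents can fix one in advance from $\|\cdot\|$ and $\kappa$ alone.

### 3.2 Proposed Distributed Algorithm

Define
$$h_i(x)=\tfrac12f_i(x)+\tfrac{L_i}{4\kappa_2}|x|^2,\qquad p_i=\mu_i/\mu,\qquad \bar z=\sum_ip_iz_i .$$
The function $h_i$ is $\mu_i/2$-strongly convex in $\|\cdot\|$. In $|\cdot|$ it is $L_i/(2\kappa_2)$-strongly convex and $L_i$-smooth. Assumption 2 also gives
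$$\sum_iB_{h_i}\le B_F. \tag{2}$$
The algorithm is modelled on the flow
$$\dot x=\eta(\bar z-x),\qquad \dot s_i=\eta\big(\nabla h_i(x)-s_i-p_i\nabla F(x)\big),\qquad\nabla h_i(z_i)=s_i .$$
For one agent, this is a flow of Wilson et al. (2016). Here each agent has its own mirror map. Solving $\nabla h_i(z_i)=s_i$ takes many queries, so this is done approximately, and only once in $\Lambda$ steps.

Choose an integer $1\le\Lambda\le\kappa$, and set
$$a=\frac1{4\sqrt{\kappa\Lambda}},\qquad J=\lceil11\sqrt{\kappa_2}\rceil .$$
Start from $x=z_i=0$ and $s_i=\nabla h_i(0)$. One *block* consists of two steps.

*Step 1.* Keeping the $z_i$ fixed, repeat $\Lambda$ times:
$$y=(1-a)x+a\bar z,\qquad g=\nabla F(y), \tag{3a}$$
$$s_i\leftarrow(1-a)s_i+a\big(\nabla h_i(y)-p_ig\big), \tag{3b}$$
$$x\leftarrow\arg\min_u\big\{\langle g,u\rangle+\tfrac M2\|u-y\|^2\big\}. \tag{3c}$$

*Step 2.* Agent $i$ applies $J$ steps of Nesterov's method to $h_i-\langle s_i,\cdot\rangle$, starting from $z_i$. The result $z_i^+$ replaces $z_i$, and the network forms $\bar z^+$.

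In the *norm-free variant*, $\Lambda=1$, (3c) is omitted, and $x\leftarrow y+a(\bar z^+-\bar z)$ is performed after Step 2. This variant never uses $\|\cdot\|$.

All agents break ties in (3c) in the same way, so they share $x$ and $y$. Each of the sums $g$ and $\bar z^+$ is collected and broadcast along a breadth-first spanning tree. This takes time at most $2\tau D$ and one vector per edge in each direction. A block therefore takes time at most $4\Lambda K+J$.

## 4. MAIN RESULT

### 4.1 Convergence of the Algorithm

At the start of a block, let $\varphi_i=h_i-\langle s_i,\cdot\rangle$, let $\hat z_i$ be its minimizer, and put
$$\Delta_i=\varphi_i(z_i)-\varphi_i(\hat z_i),\qquad\Delta=\sum_i\Delta_i .$$
The Lyapunov function is
$$V=F(x)-F^*+\sum_i\big[\varphi_i(x^*)-\varphi_i(\hat z_i)\big]+\Delta .$$
A superscript $+$ refers to the end of the block.

**Lemma 1.** Under Assumptions 1 and 2, both variants satisfy $V^+\le qV$, where $q=(1-a)^\Lambda$.

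**Proof.** Let $x_j,y_j,g_j$, $0\le j<\Lambda$, be the vectors in (3a), and let $x_\Lambda=x^+$. Put
$$F_j(u)=F(y_j)+\langle g_j,u-y_j\rangle,\qquad v=\bar z^+-\bar z .$$
The function $F_j(u)+\frac M2\|u-y_j\|^2$ bounds $F$ from above. In both variants, its value at $x_{j+1}$ is at most its value at $y_j+av=(1-a)x_j+a\bar z^+$. Since $F_j\le F$,
$$F(x_{j+1})\le(1-a)F(x_j)+aF_j(\bar z^+)+\tfrac12Ma^2\|v\|^2 .$$
Let $b_j=a(1-a)^{\Lambda-1-j}$, so that $q+\sum_jb_j=1$. Iterating gives
$$F(x^+)\le qF(x)+\sum_jb_jF_j(\bar z^+)+\tfrac12\Lambda Ma^2\|v\|^2. \tag{4}$$

By (3b), up to an additive constant,
$$\varphi_i^+(u)=q\varphi_i(u)+\sum_jb_j\big[B_{h_i}(u,y_j)+p_i\langle g_j,u\rangle\big].$$
Subtract the value at $z_i^+$ from the value at $x^*$ and sum over $i$. Using $B_{h_i}\ge0$ and (2),
$$\sum_i\big[\varphi_i^+(x^*)-\varphi_i^+(z_i^+)\big]\le q\sum_i\big[\varphi_i(x^*)-\varphi_i(z_i^+)\big]+\sum_jb_j\big[F^*-F_j(\bar z^+)\big].$$
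Put $\rho_i=\varphi_i(z_i^+)-\varphi_i(\hat z_i)\ge0$ and $\rho=\sum_i\rho_i$. Adding (4) yields
$$V^+\le qV-q(\Delta+\rho)+2\Delta^++\tfrac12\Lambda Ma^2\|v\|^2. \tag{5}$$

Strong convexity in $\|\cdot\|$ gives $\mu_i\|z_i-\hat z_i\|^2\le4\Delta_i$ and $\mu_i\|z_i^+-\hat z_i\|^2\le4\rho_i$. Hence
$$\|v\|^2\le\sum_ip_i\|z_i^+-z_i\|^2\le8(\Delta+\rho)/\mu,$$
and the last term of (5) is at most $(\Delta+\rho)/4$.

Next, write $z_i-\hat z_i^+=(z_i-\hat z_i)+(\hat z_i-z_i^+)+(z_i^+-\hat z_i^+)$. Strong convexity in $|\cdot|$ gives
$$L_i|z_i-\hat z_i^+|^2\le12\kappa_2(\Delta_i+\rho_i+\Delta_i^+).$$
By (1) and the choice of $J$, $\Delta_i^+\le(\Delta_i+\rho_i+\Delta_i^+)/5$. Thus $2\Delta^+\le(\Delta+\rho)/2$. Since $q\ge1-a\Lambda\ge3/4$, the claim follows from (5). ∎

**Theorem 2.** Under Assumptions 1 and 2, both variants reach accuracy $\varepsilon\in(0,1)$ at all agents after
$$\Big\lceil4\sqrt{\kappa/\Lambda}\,\log\frac{1+\kappa}\varepsilon\Big\rceil$$
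blocks.

**Proof.** Initially $z_i=\hat z_i=0$. By (2) and Assumption 1,
$$V\le F(0)-F^*+\tfrac M2\|x^*\|^2\le(1+\kappa)(F(0)-F^*).$$
Now apply Lemma 1, with $q\le e^{-a\Lambda}$ and $F(x)-F^*\le V$. ∎

### 4.2 A Chain with Private Shortcuts

Choose weights $p_i>0$ with sum one, and two sets of agents $\mathcal V_0,\mathcal V_1$ at distance $D$, each of weight at least $1/4$. On any graph, the two ends of a diameter can serve.

Let $\ell=\lceil K\rceil$. Fix an integer $n$ and parameters $0<m\le\theta\le1$ and $w>0$. The chain has positions $0,\dots,n\ell$ and two kinds of links.

- A *short link* of weight $w$ joins $j$ to $j+1$. Every agent owns it.
- A *shortcut* of weight $1$ joins $\sigma\ell$ to $(\sigma+1)\ell$. Only the agents in $\mathcal V_{\sigma\bmod2}$ own it.

Let $c_j=1+w$ if $\ell$ divides $j$, and $c_j=w$ otherwise. Given orthonormal vectors $e_0,\dots,e_{n\ell}$, put $u_j=\langle e_j,x\rangle/\sqrt{c_j}$ and
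$$R=\sum_jc_ju_j^2,\qquad P=w\sum_j(u_{j+1}-u_j)^2,\qquad S=\sum_\sigma(u_{(\sigma+1)\ell}-u_{\sigma\ell})^2 .$$
The links at position $j$ have total weight at most $2c_j$, so $P+S\le4R$. With $S_i$ the part of $S$ owned by agent $i$, define
$$H_i(x)=\theta|x|^2-(\theta-m)R+P+S_i,\qquad f_i(x)=p_i\big(\tfrac12H_i(x)-u_0\big). \tag{6}$$
Then $m|x|^2\le H_i(x)\le5|x|^2$. In particular, $|x^*|\le1/m$ and $F(0)-F^*\le1/(2m)$. Put
$$\alpha=2\sqrt{m(1+w\ell)},\qquad\zeta=\frac{e^{-2\alpha n}}{5\sqrt{1+w}} .$$
The shortcuts make the minimizer decay slowly along the chain.

**Lemma 3.** If $\alpha\le1/2$, the minimizer for (6) satisfies $\langle e_{n\ell},x^*\rangle\ge\zeta$.

**Proof.** The minimizer lies in the span of the $e_j$. Let $u_j$ be its coordinates and $U_\sigma=u_{\sigma\ell}$. Replacing each $u_j$ by its absolute value does not increase $F$, so $u_j\ge0$ by uniqueness. Replacing $u_j$ by $\min\{u_j,U_\sigma\}$ for all $j>\sigma\ell$ shows in the same way that $u_j\le U_\sigma$ for these $j$.

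Sum the optimality conditions over $j>\sigma\ell$. If $p\ge1/4$ is the weight of $\mathcal V_{\sigma\bmod2}$, the result is
$$p(U_\sigma-U_{\sigma+1})+w(U_\sigma-u_{\sigma\ell+1})=m\sum_{j>\sigma\ell}c_ju_j\le m(1+w\ell)\sum_{\sigma'\ge\sigma}U_{\sigma'} .$$
Hence $U_\sigma-U_{\sigma+1}\le\alpha^2\sum_{\sigma'\ge\sigma}U_{\sigma'}$. It follows that $W_\sigma=U_\sigma+\alpha\sum_{\sigma'\ge\sigma}U_{\sigma'}$ satisfies $W_{\sigma+1}\ge(1-\alpha)W_\sigma$. Since $W_n=(1+\alpha)U_n$ and $W_0\ge(1+\alpha)U_0$,
$$U_n\ge(1-\alpha)^nU_0\ge e^{-2\alpha n}U_0 .$$
Finally, $U_0=-2F^*\ge1/(5c_0)$, as is seen by minimizing along $e_0$. Multiplying by $\sqrt{c_{n\ell}}=\sqrt{1+w}$ proves the claim. ∎

Information also travels slowly along the chain. Write $t=rK+t'$ with $r$ an integer and $0\le t'<K$, and call $r$ the *epoch*. Agent $i$ is *late* at time $t$ if $i\in\mathcal V_0$ or $t'\ge1+\tau\operatorname{dist}(\mathcal V_0,i)$. Otherwise it is *early*. Its *level* is
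$$\lambda(i,t)=\begin{cases}2r\ell+\lfloor t'\rfloor&\text{if it is early},\\(2r+1)\ell+\lfloor t'\rfloor&\text{if it is late}.\end{cases}$$
A query has the level of its agent at its starting time. Each agent makes at most one query per level. All queries answered by time $rK$ have level below $2r\ell$.

**Lemma 4.** Let $\lambda=\lambda(i,t)$.

(a) Only queries of level below $\lambda$ can influence agent $i$ at time $t$.

(b) If a link owned by $i$ has an endpoint at most $\lambda$, both endpoints are at most $\lambda+1$.

**Proof.** (a) Queries from earlier epochs have level below $2r\ell$. An influencing query from the same epoch started at least one time unit earlier, so its value of $\lfloor t'\rfloor$ is smaller. Moreover, the answer to a late query of this epoch cannot reach $i$ before time $rK+1+\tau\operatorname{dist}(\mathcal V_0,i)$, by the triangle inequality. It therefore cannot influence an early agent.

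(b) Let $\sigma=\lfloor\lambda/\ell\rfloor$. The only link that could violate the claim is the shortcut starting at $\sigma\ell$. If $i$ is early, then $\sigma$ is even and $i\notin\mathcal V_0$. If $i$ is late, then $\sigma$ is odd, and $i\notin\mathcal V_1$ because $t'<1+\tau D$. In neither case does $i$ own that shortcut. ∎

### 4.3 One Norm for All Chains

A norm fitted to one chain could reveal the vectors $e_j$. The chain is therefore placed on an unknown branch of a known tree.

In this subsection $1/\ell\le w\le1$, the number $\delta>0$ is small, and $O(\cdot)$ hides only factors polynomial in $n\ell$. Take a rooted tree of depth $n\ell$ in which every inner vertex has $\beta$ children. Set
$$\beta=\lceil3(Nn\ell+1)\delta^{-8}\rceil,\qquad N_0=\lceil\delta^{-8}\rceil+2n\ell+2 .$$
Attach to the vertices vectors with $|e_\nu|^2=1-\delta$ and $|\langle e_\nu,e_{\nu'}\rangle|\le\delta/N_0$ for $\nu\ne\nu'$. Random sign vectors and Hoeffding's inequality provide them in dimension $O(N_0^2\delta^{-2}\log\beta)$.

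By Gershgorin's theorem, the Gram matrix of any $N_0$ or fewer of these vectors has spectrum in $[1-2\delta,1]$. Writing $x_\nu=\langle e_\nu,x\rangle$, it follows that
$$\sum_{\nu\in\mathcal A}x_\nu^2\le|x|^2\quad\text{for every set $\mathcal A$ of at most $N_0$ vertices}. \tag{7}$$

For a branch $\gamma=(\gamma_0,\dots,\gamma_{n\ell})$, put $u_j=x_{\gamma_j}/\sqrt{c_j}$, and let $P_\gamma,S_\gamma$ be the corresponding forms. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and zero outside $(-1,1)$. To a link $\{j,j'\}$ of weight $w_{jj'}$ assign the threshold
$$t_{jj'}(x)=\delta^3|x|\,\chi\Big(\frac{x_{\gamma_j}}{\delta|x|}\Big)\chi\Big(\frac{x_{\gamma_{j'}}}{\delta|x|}\Big).$$
The modified costs are $\tilde f_i=p_i(\frac12\tilde H_i-u_0)$, where $\tilde H_i(0)=0$ and
$$\tilde H_i(x)=\theta|x|^2-(\theta-m)\sum_j\big(|x_{\gamma_j}|-\delta|x|\big)_+^2+\sum_{\{j,j'\}\text{ owned by }i}w_{jj'}\big(|u_j-u_{j'}|-t_{jj'}(x)\big)_+^2. \tag{8}$$

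**Lemma 5.** Let $k\ge1$, and consider either of the following choices.

(A) $\theta=m=1/k$, $w=1/\ell$, and $\|x\|^2=5|x|^2$.

(B) $\ell\le k\le n\ell$, $\theta=1/k$, $m=1/k^2$, $w=1$, and
$$\|x\|^2=\frac{|x|^2}k+\max_{\gamma'}\big(P_{\gamma'}(x)+S_{\gamma'}(x)\big).$$

If $\delta$ is a sufficiently small inverse polynomial in $k$ and $n\ell$, then for every branch $\gamma$ the costs $\tilde f_i$ satisfy Assumption 1 with $\mu_i=p_i/(40k)$ and $M_i=2p_i$.

**Proof.** Away from the origin, $\tilde H_i$ has a locally Lipschitz gradient. It is homogeneous of degree two, so it is continuously differentiable everywhere.

Each summand in (8) is a multiple of $(|A(x)|-t(x))_+^2$, where $A$ is linear, $t\ge0$, $\nabla t=O(\delta)$, and $\nabla^2t=O(\delta/|x|)$. Along a line with direction $\xi$ that avoids the origin, its second derivative is almost everywhere
$$2\cdot\mathbf 1_{\{|A(x)|>t(x)\}}\,A(\xi)^2+O(\delta)|\xi|^2 .$$
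Where $t(x)=0$ the indicator can be replaced by one, because either $A(\xi)=0$ or $A$ vanishes at only one point of the line.

Let $I=\{j:|x_{\gamma_j}|\le\delta|x|\}$. A link with an endpoint outside $I$ has threshold zero. For the rest of the proof, $u_j=\xi_{\gamma_j}/\sqrt{c_j}$. The second derivative of $\frac12\tilde H_i$ is almost everywhere $Q+O(\delta)|\xi|^2$, where
$$Q=\theta|\xi|^2-(\theta-m)\sum_{j\notin I}c_ju_j^2+\sum_{\{j,j'\}\in\mathcal E'}w_{jj'}(u_j-u_{j'})^2 .$$
Here $\mathcal E'$ is a set of links that contains every short link with an endpoint outside $I$.

It suffices to prove
$$\frac{\|\xi\|^2}{37k}\le Q\le\|\xi\|^2. \tag{9}$$
Indeed, $|\xi|^2\le k\|\xi\|^2$, so the error term is absorbed for small $\delta$. Integrating twice gives Assumption 1, and lines through the origin follow by continuity.

In case (A), (7) gives $|\xi|^2/k\le Q\le5|\xi|^2$, which proves (9).

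In case (B), the upper bound is immediate. For the lower bound, put $Z=kQ$, $R=\sum_jc_ju_j^2$ and $R_I=\sum_{j\in I}c_ju_j^2$. Let $P'$ be the part of $P_\gamma(\xi)$ coming from links with an endpoint outside $I$. Then
$$Z\ge(|\xi|^2-R)+R_I+(R-R_I)/k+kP' .$$
All four terms are nonnegative, the first by (7). Thus each of $|\xi|^2-R$, $R_I$, $R/k$, $|\xi|^2/k$ and $kP'$ is at most $Z$. Four estimates follow.

*Short links.* Since $c_j\ge1$, $P_\gamma(\xi)\le P'+4R_I\le5Z$.

*Shortcuts.* Consider the positions from $\sigma\ell$ to $(\sigma+1)\ell$, and let $P'_\sigma$ be their contribution to $P'$. If none lies in $I$, Cauchy–Schwarz gives $(u_{(\sigma+1)\ell}-u_{\sigma\ell})^2\le\ell P'_\sigma$. Otherwise let $j_1,j_2$ be the first and last that lie in $I$. The short links before $j_1$ and after $j_2$ are counted in $P'_\sigma$, so
$$(u_{(\sigma+1)\ell}-u_{\sigma\ell})^2\le3\big(u_{j_1}^2+u_{j_2}^2+\ell P'_\sigma\big).$$
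Each position is used at most four times. As $\ell\le k$, this gives $S_\gamma(\xi)\le12R_I+3\ell P'\le15Z$.

*Single coordinates.* Given $j$, let $j_0$ be a nearest element of $I$, so that $u_{j_0}^2\le Z$. If $I$ is empty, choose $j_0$ with $u_{j_0}^2\le R/(n\ell+1)\le Z$. All short links between $j$ and $j_0$ are counted in $P'$. Summing the inequality $|y^2-y'^2|\le k(y-y')^2+(y^2+y'^2)/(2k)$ along them gives
$$u_j^2\le u_{j_0}^2+kP'+R/k\le3Z .$$

*Other branches.* A branch $\gamma'$ agrees with $\gamma$ on an initial segment and is disjoint from it afterwards. The links inside that segment contribute at most $20Z$ to $P_{\gamma'}(\xi)+S_{\gamma'}(\xi)$. Bound every other link by twice the sum of the squares at its endpoints. By (7), the endpoints beyond the segment contribute at most $4(|\xi|^2-R)\le4Z$. At most two links leave the segment, so the remaining endpoints contribute at most $12Z$.

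Altogether, $\|\xi\|^2\le Z+36Z=37kQ$. ∎

### 4.4 Optimal Time

**Lemma 6.** Suppose that $\alpha\le1/2$, $n=2r+1$, and $\varepsilon<m^2\zeta^2/10$.

(a) In dimension $(N+2)(n\ell+1)$, no deterministic algorithm has accuracy $\varepsilon$ at time $rK$ on all costs (6).

(b) Let $1/\ell\le w\le1$, and let $\delta$ be a sufficiently small inverse polynomial in $n\ell$, $1/m$ and $1/\zeta$. No randomized algorithm has accuracy $\varepsilon$ at time $rK$ on the costs $\tilde f_i$ for all branches, even if it knows the tree and its vectors.

**Proof.** Treat the output $\hat x$ as one more query, of level $2r\ell<n\ell$.

(a) Choose $e_0$ arbitrarily. Inductively, choose $e_{\lambda+1}$ orthogonal to $e_0,\dots,e_\lambda$ and to all queries of level at most $\lambda$. This is well defined by Lemma 4. A query of level $\lambda$ depends only on answers of lower level, and its own answer depends only on $e_0,\dots,e_{\lambda+1}$.

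Then $\langle e_{n\ell},\hat x\rangle=0$, and Lemma 3 gives $F(\hat x)-F^*\ge m\zeta^2/2$. The relative error is at least $m^2\zeta^2$.

(b) Fix the random seed and draw $\gamma$ uniformly. Consider the run in which a query of level $\lambda$ is answered after deleting the summands of (8) that involve only positions above $\lambda$. By Lemma 4 and induction, a query $x$ of level $\lambda$ in this run depends only on $\gamma_0,\dots,\gamma_\lambda$.

By (7), at most $\delta^{-8}$ vertices satisfy $|x_\nu|>\delta^4|x|$. The subtree of the random child $\gamma_{\lambda+1}$ contains one of them with probability at most $\delta^{-8}/\beta$. There are at most $Nn\ell+1$ queries. Hence, with probability at least $2/3$, every query satisfies
$$|x_{\gamma_j}|\le\delta^4|x|\quad\text{for all $j$ above its level}. \tag{10}$$
For small $\delta$, (10) makes the deleted summands vanish near $x$ when $x\ne0$. At $x=0$ they have zero value and gradient. On this event, the run is therefore the true run.

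By polar decomposition, there are orthonormal $e_j$ with $|e_j-e_{\gamma_j}|\le2\delta$. Let $F$ and $x^*$ belong to the quadratic instance (6) built on them, and let $\tilde F=\sum_i\tilde f_i$. Then
$$|\tilde F(x)-F(x)|=O(\delta)(1+|x|^2),\qquad|\langle e_{n\ell},\hat x\rangle|\le3\delta|\hat x| .$$
Put $\varrho=|\hat x-x^*|$, so that $|\hat x|\le\varrho+1/m$. Lemma 3 gives $\varrho\ge2\zeta/3$ for small $\delta$. Consequently,
$$\tilde F(\hat x)-\tilde F(x^*)\ge\tfrac m2\varrho^2-O(\delta)(\varrho^2+m^{-2})\ge m\zeta^2/10 .$$
Also, $\tilde F(0)=0$ and $\tilde F(x)\ge\frac m2|x|^2-|x|-O(\delta)(1+|x|^2)\ge-1/m$. The relative error thus exceeds $\varepsilon$. Averaging over the seed shows that, for some branch, the algorithm fails with probability at least $2/3$. ∎

Fix $m,w,\ell$ and take the largest $r$ that Lemma 6 allows. For all sufficiently small $\varepsilon$, the definition of $\zeta$ gives
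$$rK\ge\frac K{9\alpha}\log\frac1\varepsilon. \tag{11}$$

**Theorem 7.** There are absolute constants $c,C>0$ with the following property. For every connected undirected graph, every $\tau\ge0$, every $\kappa\ge3000$, and all sufficiently small $\varepsilon$,
$$c\,(K\sqrt\kappa+\kappa\sqrt K)\log\frac1\varepsilon\le T_{\rm known}(\varepsilon)\le C\,(K\sqrt\kappa+\kappa\sqrt K)\log\frac1\varepsilon .$$
The upper bound is attained by the deterministic algorithm of Section 3.2. The lower bound holds in a dimension polynomial in $N$, $K$, $\kappa$ and $1/\varepsilon$.

**Proof.** For the upper bound, take $\kappa_2=\kappa^2$ and $\Lambda=\max\{1,\lfloor\kappa/K\rfloor\}$. Then $J\le12\kappa\le24\Lambda K$, so a block takes time at most $28\Lambda K$. For $\varepsilon\le1/\kappa$, Theorem 2 bounds the total time by an absolute multiple of $K\sqrt{\kappa\Lambda}\log(1/\varepsilon)$. Since $\Lambda\le1+\kappa/K$, this is the stated bound.

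For the lower bound, put $k=\kappa/80\ge32$. The norms in Lemma 5 do not depend on the branch $\gamma$, and the costs have $M/\mu=\kappa$. Lemma 6(b) therefore applies to algorithms that know the norm.

In case (A), $\alpha^2=8/k\le1/4$. By (11), the time is at least a constant times $K\sqrt\kappa\log(1/\varepsilon)$. If $\ell>k$, this already proves the claim.

If $\ell\le k$, use also case (B). Its requirement $n\ell\ge k$ holds for small $\varepsilon$, and $\alpha^2\le8\ell/k^2\le1/4$. Since $\ell\le2K$, (11) gives a constant times $\kappa\sqrt K\log(1/\varepsilon)$.

Finally, $n\ell$, $1/m$ and $1/\zeta$ are polynomially bounded in $K$, $\kappa$ and $1/\varepsilon$. The same is then true of $1/\delta$, which gives the claim on the dimension. ∎

**Theorem 8.** For every connected undirected graph, every $\tau\ge0$, all $\kappa_2\ge\kappa\ge3000$, and all sufficiently small $\varepsilon$, the time $T_{\rm hidden}(\varepsilon)$ lies between two positive absolute multiples of
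$$\min\big\{K\sqrt{\kappa_2},\ \sqrt\kappa\,(K+\sqrt{\kappa_2})\big\}\log\frac1\varepsilon .$$

**Proof.** The norm-free variant attains the second term, by Theorem 2. For the first term, apply Nesterov's method to $F$ and restart it every $\lceil4\sqrt{\kappa_2}\rceil$ steps. Each step takes time at most $2K$. By (1) and Assumption 2, each run divides the error by at least four.

For the lower bound, put $k=\kappa/80$ and $k_2=\kappa_2/80$, and use the quadratic costs (6). The parameters in (A) give Euclidean condition number at most $5k$. Lemma 6(a) and (11) yield a constant times $K\sqrt\kappa\log(1/\varepsilon)$. This suffices if $\ell^2>k_2$.

Otherwise take also $\theta=m=1/k_2$ and $w=\ell/k$, with the hidden norm
$$\|x\|^2=m|x|^2+P+S .$$
Cauchy–Schwarz gives $S\le(\ell/w)P=kP$, so $\|x\|^2/(1+k)\le H_i(x)\le\|x\|^2$. Also $|x|^2/k_2\le H_i(x)\le5|x|^2$. Both assumptions thus hold, with constants that do not depend on the $e_j$. Here
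$$\alpha^2=\frac{4(1+\ell^2/k)}{k_2}\le\frac8k\le\frac14 .$$
By (11), the time is at least a constant times $\min\{K\sqrt{\kappa_2},\sqrt{\kappa\kappa_2}\}\log(1/\varepsilon)$. Combining the two lower bounds finishes the proof. ∎

**Remark 9.** Consider two agents and $\kappa\ge3000$. Suppose that, for every known norm and all small $\varepsilon$, a synchronous method uses at most $N_g\log(1/\varepsilon)$ rounds of queries and $N_c\log(1/\varepsilon)$ rounds of messages. Its time is $(N_g+\tau N_c)\log(1/\varepsilon)$. Theorem 7, applied with $\tau=0$, $\tau\to\infty$ and $\tau=N_g/N_c$, gives
$$N_g=\Omega(\kappa),\qquad N_c=\Omega(\sqrt\kappa),\qquad N_gN_c=\Omega(\kappa^2).$$
Theorem 2 gives $N_c=O(\sqrt{\kappa\Lambda})$ and $N_g=O(\kappa^{3/2}/\sqrt\Lambda)$. As $\Lambda$ ranges from $1$ to $\kappa$, this traces the whole trade-off curve. The bound on $N_g$ also applies to centralized first-order methods, which the agents can simulate when $\tau=0$.

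For a hidden norm and a deterministic method, Theorem 8 with $\tau=\sqrt\kappa$ shows that $N_c=\Omega(\sqrt{\kappa_2})$ or $N_g=\Omega(\sqrt{\kappa\kappa_2})$. Saving more than a constant factor of the communication of Nesterov's method therefore costs a factor of order $\sqrt\kappa$ in gradients. No such cost arises when the Hessians differ by a small additive error, Kovalev et al. (2022).

## 5. EXAMPLE

Suppose that the costs are twice continuously differentiable, with positive definite Hessians satisfying
$$\nabla^2f_i(x)\preceq\kappa\,\nabla^2f_j(y)\quad\text{for all }i,j,x,y .$$
Assumption 1 then holds with $M_i=1$, $\mu_i=1/\kappa$ and $\|\xi\|^2=\sup_{i,x}\xi^\top\nabla^2f_i(x)\xi$. This norm is in general not Euclidean. The number $\kappa$ measures only how much the curvature varies between agents and points. It does not change under a common linear change of coordinates, however ill-conditioned.

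The table lists worst-case times, without constants and without the factor $\log(1/\varepsilon)$. The first three rows are optimal.

| Setting | $K=1$ | $K=\sqrt\kappa$ | $K=\kappa$ | $K=\kappa^2$ |
|---|---|---|---|---|
| Known Euclidean norm | $\kappa^{1/2}$ | $\kappa$ | $\kappa^{3/2}$ | $\kappa^{5/2}$ |
| Known arbitrary norm | $\kappa$ | $\kappa^{5/4}$ | $\kappa^{3/2}$ | $\kappa^{5/2}$ |
| Hidden norm, $\kappa_2=\kappa^2$, deterministic | $\kappa$ | $\kappa^{3/2}$ | $\kappa^{3/2}$ | $\kappa^{5/2}$ |
| Steepest descent in a known norm | $\kappa$ | $\kappa^{3/2}$ | $\kappa^2$ | $\kappa^3$ |

On a path, the lower bounds hold even when all agents have the same constants. Take $p_i=1/N$, and let $\mathcal V_0,\mathcal V_1$ be the first and last $\lceil N/4\rceil$ agents. Their distance is at least $D/2$, and the proofs apply with this distance in place of $D$.

## 6. CONCLUSION

For $\kappa\ge3000$ and small $\varepsilon$, the worst-case time for smooth strongly convex distributed optimization in a known arbitrary norm is of order $(K\sqrt\kappa+\kappa\sqrt K)\log(1/\varepsilon)$. A momentum method with local mirror maps attains it without Hessians. The lower bound concerns the worst norm and, on a general graph, the worst allocation of the constants among the agents. Particular norms can be easier. The optimal time for each individual norm, the randomized version of Theorem 8, and the corresponding question for gossip communication are not settled here.
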